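\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\X}{\mathbb X}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}
\numberwithin{equation}{section}

\title[Optimal thresholds under strong mixing]{Optimal thresholds for the reconstruction of compact supports of strongly mixing sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many observations of a stationary sequence are needed to form an $\eps$-dense subset of its compact support with probability $1-\delta$. For an arbitrary marginal law and an arbitrary strong mixing rate, we bound the best possible threshold from above and from below by explicit expressions. These agree up to constants whenever $\delta$ is at least a fixed power of the smallest mass of an $\eps$-ball, and for all small $\delta$ under polynomial mixing. This improves a theorem of Kallel and Louhichi, which requires superexponential mixing and lower bounds on the laws of long blocks. As applications we obtain, for every mixing rate, the minimax rate of support estimation and the sample size needed to recover the homotopy type of a support of positive reach.
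\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_{i\in\Z}$ be a stationary sequence of $\R^d$-valued random variables whose common law $\mu$ has compact support $\M$. How long must it be observed before the point cloud $\X_n=\{X_1,\dots,X_n\}$ reveals the shape of $\M$? Since the work of Niyogi, Smale and Weinberger \cite{NSW}, this question has been split in two. The geometric half asks how small the Hausdorff distance $d_H(\X_n,\M)$ must be for a union of balls around $\X_n$ to have the homotopy type of $\M$. For sets of positive reach it has an optimal answer \cite{Attali}. The probabilistic half asks how large $n$ must be for this distance to be small. It is well understood for independent observations \cite{BRSW,CGLM,CR}, and our goal is to answer it for mixing ones.

Kallel and Louhichi \cite{KL} took up the dependent case by means of the following notion.

\begin{definition}
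The cloud $\X_n$ is \emph{$(\eps,\delta)$-dense} in $\M$ if $\PP(d_H(\X_n,\M)\le\eps)\ge1-\delta$.
\end{definition}

Their main result \cite[Theorem 1.2]{KL} gives several classes of sequences for which this holds once $n$ exceeds a threshold. For $\beta$-mixing and weakly dependent sequences, they assume that the dependence coefficient at lag $k$ is $o(k^2e^{-2k^\gamma})$ for some $\gamma>1$. They also assume a lower bound on the small ball probabilities of the block $(X_1,\dots,X_k)$ in $\R^{dk}$, and the threshold is left implicit. Louhichi \cite{Lou} later showed that the rate of the independent case is attained in mean for sequences with a positive minimal index, and for $\beta$-mixing sequences satisfying a local dependence condition. Related results concern nearest neighbour distances from one fixed point \cite{GHL}, and cover times of $\psi$-mixing or expanding dynamical systems \cite{JT,Zhao}.

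We assume nothing about the joint law except a mixing rate, which may be arbitrarily slow. Recall the strong mixing coefficients
$$
\alpha(k)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge k)\big\}.
$$
The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Both $\beta(k)$ and the weak dependence coefficient $\Psi(k)$ of \cite{KL} are at least $\alpha(k)$.

A \emph{rate} is a nonincreasing sequence $\theta=(\theta_k)_{k\ge0}$ with $\theta_0=1$ and $\theta_k\to0$. We write $\alpha\le\theta$ when $\alpha(k)\le\theta_k$ for all $k\ge1$, and likewise $\beta\le\theta$. As is customary (see \cite{Rio}), the rate enters through its inverse
$$
Q(u)=\min\{k\ge0:\ \theta_k\le u\},\qquad u>0 .
$$
Thus $Q(u)=0$ for $u\ge1$. For $u<1$ we have $Q(u)\ge1$ and $\theta_{Q(u)}\le u<\theta_{Q(u)-1}$.

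\begin{definition}
Given $\mu$ and $\theta$, the \emph{optimal threshold} $n_0(\eps,\delta)$ is the least $n\ge1$ such that $\X_n$ is $(\eps,\delta)$-dense in $\M$ for every stationary sequence with marginal law $\mu$ and $\alpha\le\theta$.
\end{definition}

The law $\mu$ enters through the masses of its lightest balls. Let $B(x,\eps)$ denote the closed ball, and put
$$
p_j(\eps)=\inf\Big\{\max_{i\le j}\mu(B(x_i,\eps)):\ x_1,\dots,x_j\in\M,\ \|x_i-x_{i'}\|>2\eps\text{ for }i\ne i'\Big\}.
$$
Here $j$ runs over the finitely many positive integers for which such points exist. The numbers $p_j(\eps)$ are nondecreasing in $j$, and $p_1(\eps)>0$ by compactness. For $c>0$ and $0<p\le1$, set
\begin{equation}\label{NR}
N_c(\eps,\delta)=\max_j\ \frac{Q\big(c\,j\,p_j(\eps)\big)}{p_j(\eps)}\,\ln\frac j\delta,
\qquad
R(p,\delta)=\sum_{i\ge0:\ \delta^{2^{-i}}<p/8}2^i\,Q\big(\tfrac14\delta^{2^{-i}}\big).
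\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $\mu$ be any compactly supported law on $\R^d$, let $\theta$ be any rate, and let $\eps>0$.
\begin{enumerate}
\item If $0<\delta\le1/2$, then
$$n_0(3\eps,\delta)\le 900\,N_{1/64}(\eps,\delta)+R(p_1(\eps),\delta).$$
The last term vanishes if $\delta\ge p_1(\eps)/8$. It is at most $2s\,Q(\delta/4)$ if $\delta\ge(p_1(\eps)/8)^s$ for some $s\ge1$.
\item If $0<\delta\le1/4$ and $p_1(\eps)\le1/2$, then
$$n_0(\eps,\delta)\ge\max\big\{\tfrac14N_8(\eps,\delta),\ \tfrac12Q(8\delta)\big\}.$$
This remains true if the threshold is only required to work for sequences with $\beta\le\theta$.
\end{enumerate}
\end{theorem}

So, for $\delta$ at least a fixed power of $p_1(\eps)$, the optimal threshold is
$$
\max_j\frac{Q(jp_j(\eps))}{p_j(\eps)}\ln\frac j\delta\ +\ Q(\delta),
$$
up to constant factors in front, in the argument of $Q$, and in $\eps$. The constants do not depend on $\mu$, $\theta$ or $d$. In particular, $\beta$-mixing gives no better guarantee than strong mixing at the same rate. For $\theta_k=(k+1)^{-\gamma}$ the formula reduces to $p_1(\eps)^{-1-1/\gamma}\ln(1/\delta)+\delta^{-1/\gamma}$, and it holds for all small $\delta$ (Proposition \ref{poly}). For a general rate and $\delta$ below every power of $p_1(\eps)$, we do not prove that the term $R$ is optimal.

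We next ask whether a cleverer use of the data could do better than the point cloud. A law $\mu$ is \emph{$(a,b)$-standard} if $\mu(B(x,r))\ge\min(1,ar^b)$ for all $x\in\M$ and $r>0$ (see \cite{CGLM,CR}). Let $\mathcal S(a,b,\theta)$ be the class of stationary sequences in $\R^d$ with an $(a,b)$-standard marginal law and $\alpha\le\theta$. Put
$$
\Lambda_n=\max_{1\le k\le n}\ \frac kn\,\ln\Big(1+\frac{n\theta_{k-1}}k\Big).
$$

\begin{theorem}\label{mean}
Let $a,b>0$, let $\theta$ be any rate, and let $n\ge1$.
\begin{enumerate}
\item Every sequence in $\mathcal S(a,b,\theta)$ satisfies $\E\big[d_H(\X_n,\M)^b\big]\le610\cdot3^b\,\Lambda_n/a$.
\item If $b\in\{1,\dots,d\}$, then for every estimator $\widehat\M=\widehat\M(X_1,\dots,X_n)$ there is a sequence in $\mathcal S(a,b,\theta)$, with $\beta\le\theta$, such that
$$\E\big[d_H(\widehat\M,\M)\big]\ge2^{-13}\,b^{-1/2}\,(\Lambda_n/a)^{1/b}.$$
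\end{enumerate}
\end{theorem}

For $b\in\{1,\dots,d\}$ the minimax rate is therefore $\Lambda_n^{1/b}$, and the point cloud attains it.

The last step is topological. A closed set has \emph{reach} at least $\tau$ if each point at distance less than $\tau$ from the set has a unique nearest point in it. For $p,\delta\in(0,1]$, put
$$
T(p,\delta)=\frac1p\,\sup_{u\ge p}\ Q(u)\ln\frac u{p\delta}.
$$

\begin{theorem}\label{homotopy}
Let $\mathcal S_\tau$ consist of the sequences in $\mathcal S(a,b,\theta)$ whose support has reach at least $\tau$, and let $0<\delta\le1/4$.
\begin{enumerate}
\item Suppose that $p=a(\tau/8)^b\le1$ and $n\ge15\,T(p/64,\delta)+R(p,\delta)$. For every sequence in $\mathcal S_\tau$, with probability at least $1-\delta$, the set $\bigcup_{i\le n}B(X_i,2\tau/3)$ deformation retracts onto $\M$.
\item Suppose that $b\in\{1,\dots,d\}$ and $h=a(512\sqrt b\,\tau)^b\le1$. If a measurable function of $(X_1,\dots,X_n)$ returns the homotopy type, or just the homology, of $\M$ with probability at least $1-\delta$ for every sequence in $\mathcal S_\tau$ with $\beta\le\theta$, then
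$$n\ge\max\big\{T(h,4\delta),\ \tfrac12Q(4^{b+1}\delta)\big\}.$$
\end{enumerate}
\end{theorem}

At a fixed confidence level, independent data require a sample size of order $\tau^{-b}\ln(1/\tau)$ \cite{BRSW,NSW}. By Theorem \ref{homotopy}, this order becomes $\tau^{-b}\ln^2(1/\tau)$ under geometric mixing, and $\tau^{-b(1+1/\gamma)}$, with no logarithm, under polynomial mixing.

The idea behind these results is that a mixing sequence may be slow to reach a given ball, but cannot be slow for many disjoint balls. Roughly speaking, it can slow down its visits to $j$ balls of mass $p$ by a factor $Q(jp)$ and no more. Collecting these $j$ balls costs a further factor $\ln j$, and the maximum in \eqref{NR} selects the worst $j$.

\subsection{Contents}
Section \ref{geometry} collects the deterministic facts we need. Section \ref{upper} contains the key result, Proposition \ref{key}, which bounds the time needed to visit each of finitely many disjoint sets. Section \ref{examples} computes the thresholds for the usual mixing rates and compares them with the i.i.d.\ case. In Section \ref{lower} we construct least favourable sequences with a prescribed marginal law, and prove all the lower bounds. The remaining proofs are in Section \ref{proofs}.

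\section{Reconstruction of sets of positive reach}\label{geometry}

We use the following noiseless case of a theorem of Attali et al.

\begin{theorem}[{\cite[Proposition 5]{Attali}}]\label{attali}
Let $M\subset\R^d$ be compact with reach at least $\tau$. Let $S\subset M$ be finite, with $d_H(S,M)\le\eps\le(\sqrt2-1)\tau$. If
$$|2r-\tau-\eps|\le\sqrt{2\tau^2-(\tau+\eps)^2},$$
then $\bigcup_{x\in S}B(x,r)$ deformation retracts onto $M$.
\end{theorem}

The values $\eps=3\tau/8$ and $r=2\tau/3$ are admissible.

For the minimax lower bounds we need supports that are close to one another but topologically different. Let $b\in\{1,\dots,d\}$ and $I=[0,1]^b\subset\R^b\subset\R^d$. A \emph{$\tau$-hole} is an open ball $A$ of $\R^b$, of radius $\tau$, whose centre $z$ satisfies $z+[-2\tau,2\tau]^b\subset I$. Put $a_0=(16\sqrt b)^{-b}$.

\begin{lemma}\label{holes}
Let $A$ be a $\tau$-hole. Then $I\setminus A$ has reach at least $\tau$ in $\R^d$, is homotopy equivalent to the sphere $S^{b-1}$, and is at Hausdorff distance $\tau$ from $I$. Moreover, let $H$ be $I$ or $I\setminus A$. Any probability measure on $H$ which is bounded below by the Lebesgue measure on $H$ has support $H$ and is $(a_0,b)$-standard.
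\end{lemma}

\begin{proof}
By Pythagoras' theorem it suffices to check the reach in $\R^b$. A point outside $I$ has a unique nearest point in $I$, and that point is not in $A$. A point of $A\setminus\{z\}$ has its radial projection on $\partial A$ as unique nearest point. Finally, $z$ is at distance $\tau$ from $I\setminus A$. This gives the reach and the Hausdorff distance. Radial projection is a deformation retraction of $I\setminus A$ onto $\partial A$.

Let $x\in H$. If $r\ge\sqrt b$, then $B(x,r)\supset H$. Otherwise put $s=r/(2\sqrt b)\le1/2$. We must show that $B(x,r)\cap H$ has volume at least $(s/8)^b=a_0r^b$. Consider axis-parallel cubes with a vertex at $x$ and side at most $s$. They lie in $B(x,r)$, and for each side length at least one lies in $I$. This settles the case $H=I$. It also settles the case $s\ge4\tau$, since $A$ then has volume at most $s^b/2$.

If $s<4\tau$, use cubes of side $s/8<\tau/2$. When $|x_i-z_i|\ge3\tau/2$ for some $i$, all of them miss $A$. Otherwise the cube which points away from $z$ in each coordinate misses $A$ and lies in $z+[-2\tau,2\tau]^b\subset I$.
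\end{proof}

\section{Hitting times and upper bounds for the Hausdorff distance}\label{upper}

In this section $(X_i)$ is stationary, with marginal law $\mu$ and $\alpha\le\theta$. For a nonempty finite family $\mathcal G$ of Borel sets, let
$$
V_{\mathcal G}(n)=\PP(\text{some member of $\mathcal G$ contains none of }X_1,\dots,X_n),\qquad V_{\mathcal G}(0)=1 .
$$
For a single set we write $V_A$, and we let $L(A)=\min\{n:V_A(n)\le1/2\}$ be its median hitting time. We begin with a standard blocking inequality (compare \cite[Theorem 3.3]{Pan}).

\begin{lemma}\label{block}
For $n,n'\ge0$ and $q\ge1$,
\begin{equation}\label{submult}
V_{\mathcal G}(n+q+n')\le V_{\mathcal G}(n)V_{\mathcal G}(n')+\alpha(q).
\end{equation}
If $V_{\mathcal G}(L)\le1/2$, then $V_{\mathcal G}(n)\le2^{-\lfloor n/(L+q)\rfloor}+2\alpha(q)$ for all $n$.
\end{lemma}

\begin{proof}
A set missed by all $n+q+n'$ variables is missed by the first $n$ and by the last $n'$. This gives \eqref{submult}. Hence $v_r=V_{\mathcal G}(r(L+q))$ satisfies $v_{r+1}\le v_r/2+\alpha(q)$, and $v_r\le2^{-r}+2\alpha(q)$ by induction.
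\end{proof}

The next lemma shows that only a few disjoint sets can be hard to hit. Its proof tests the mixing condition against random signs. This device goes back to Bradley \cite{Br83}, who used Khintchine's inequality to compare $\alpha$ and $\beta$ for finite $\sigma$-fields.

\begin{lemma}\label{signs}
Let $j\ge1$ and $m=j^3$. Among any $m$ disjoint Borel sets $A_1,\dots,A_m$ with $\mu(A_i)\ge p>0$, at least one satisfies
$$L(A_i)\le\frac3p\,Q\Big(\frac{jp}{64}\Big).$$
\end{lemma}

\begin{proof}
Put $w=\sum_i\mu(A_i)\ge mp$ and $q=Q(jp/64)$. Since $jp\le1$, we have $q\ge1$ and $\alpha(q)\le jp/64$. We claim that for any $\{0,1\}$-valued variables $\xi_1,\dots,\xi_m$ measurable with respect to $\sigma(X_t,\,t\le0)$,
\begin{equation}\label{covsum}
\Big|\sum_{i=1}^m\Cov\big(\xi_i,\one_{A_i}(X_q)\big)\Big|\le\frac w4 .
\end{equation}
For $\sigma\in\{-1,1\}^m$, let $S_\sigma=\sum_i\sigma_i\xi_i$ and $G_\sigma=\sum_i\sigma_i\one_{A_i}(X_q)$. Write $\langle\cdot\rangle$ for the average over $\sigma$. The sum in \eqref{covsum} equals $\langle\Cov(S_\sigma,G_\sigma)\rangle$. Since the sets are disjoint, $|G_\sigma|$ is the indicator of $\{X_q\in\bigcup_i A_i\}$. It does not depend on $\sigma$, and its mean is $w$.

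Write $S_\sigma=S'_\sigma+S''_\sigma$, where $S'_\sigma=\max(-y,\min(S_\sigma,y))$ and $y=2j^2$. The inequality $|\Cov(f,g)|\le4\alpha(q)\|f\|_\infty\|g\|_\infty$, valid for $f$ and $g$ depending on times $\le0$ and $\ge q$ respectively \cite[Theorem 4.4]{Br07}, gives
$$|\Cov(S'_\sigma,G_\sigma)|\le8j^2\alpha(q)\le mp/8\le w/8 .$$
Next, $(x-y)_+\le x^4/(8y^3)$ for $x\ge0$, and $\langle S_\sigma^4\rangle\le3m^2$ at each sample point. So $\langle|S''_\sigma|\rangle\le3/64$ at each sample point. As $|G_\sigma|$ does not depend on $\sigma$,
$$
\big\langle|\Cov(S''_\sigma,G_\sigma)|\big\rangle\le\big\langle\E|S''_\sigma G_\sigma|\big\rangle+w\,\big\langle\E|S''_\sigma|\big\rangle\le\frac{6w}{64}\le\frac w8 .
$$
This proves \eqref{covsum}.

Let $v_i(t)$ be the probability that none of $X_q,X_{2q},\dots,X_{tq}$ lies in $A_i$, with $v_i(0)=1$. Let $t_0=\lceil2/p\rceil\le3/p$, and suppose that $v_i(t_0)>1/2$ for all $i$. For $0\le t<t_0$, apply \eqref{covsum}, shifted by $tq$, to the indicators of the events defining $v_i(t)$. We obtain
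$$
\sum_i\big(v_i(t)-v_i(t+1)\big)\ge\sum_iv_i(t)\mu(A_i)-\frac w4\ge\frac w4\ge\frac{mp}4 .
$$
Summing over $t$ gives $m/2>\sum_i(1-v_i(t_0))\ge t_0mp/4\ge m/2$, a contradiction. Hence $L(A_i)\le t_0q$ for some $i$.
\end{proof}

We come to the key result.

\begin{proposition}\label{key}
Let $\mathcal G=\{A_1,\dots,A_J\}$ consist of disjoint Borel sets with $\mu(A_j)\ge p_j$, where $0<p_1\le\dots\le p_J$. For $0<\delta\le1/2$, put
$$K(\delta)=\max_{j\le J}\frac{Q(jp_j/64)}{p_j}\ln\frac j\delta .$$
\begin{enumerate}
\item There is an integer $n\le300K(\delta)$ with $V_{\mathcal G}(n)\le\delta/8+p_1/32$.
\item There is an integer $n\le900K(\delta)+R(p_1,\delta)$ with $V_{\mathcal G}(n)\le\delta/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $K=K(\delta)$, $p=p_1$, $q=Q(p/64)\ge1$ and $\eta=\alpha(q)\le p/64$. Note that $J\le1/p$ and $K\ge(q/p)\ln(1/\delta)$. In particular $1\le q\le2K$. For $j\le J$ we have $p\ln(j/\delta)\le1/e+\ln(1/\delta)\le2\ln(1/\delta)$, so
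\begin{equation}\label{qsmall}
q\le\frac{2K}{\ln(j/\delta)} .
\end{equation}

\emph{Step 1: the individual sets.} Rank the sets from $1$ to $J$ by decreasing median hitting time, and let $m_j=j^3+j-1$. Suppose $m_j\le J$. At least $j^3$ of the first $m_j$ sets are not among $A_1,\dots,A_{j-1}$, and so have mass at least $p_j$. By Lemma \ref{signs}, one of them has median hitting time at most $3K/\ln(j/\delta)$. With \eqref{qsmall}, every set $A$ of rank at least $m_j$ therefore satisfies $L(A)+q\le5K/\ln(j/\delta)$.

Let $n_1=\lceil65K\rceil$. If the rank of $A$ lies in $[m_j,m_{j+1})$, then Lemma \ref{block} and the inequality $13\ln2>9$ give
$$V_A(n_1)\le s_A+2\eta,\qquad\text{where }s_A=2(\delta/j)^9 .$$
Since $m_1=1$ and $m_{j+1}-m_j\le8j^2$,
$$\sum_As_A\le16\,\delta^9\sum_{j\ge1}j^{-7}\le32\,\delta^9\le\delta/8 .$$

\emph{Step 2: the mixing errors.} A union bound would now produce the error $2J\eta$, which need not be smaller than $\delta$. We take the union in two stages instead. Let $g=\lceil\sqrt J\,\rceil$, so that $g^2\eta\le1/16$. For any family $\mathcal H$ and $0\le s\le1/2$, inequality \eqref{submult} shows that
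\begin{equation}\label{square}
V_{\mathcal H}(n)\le s+2g\eta\quad\Longrightarrow\quad V_{\mathcal H}(2n+q)\le2s^2+8g^2\eta^2+\eta\le s+2\eta .
\end{equation}
Split $\mathcal G$ into at most $g$ groups of at most $g$ sets each. Apply \eqref{square} to each group $\mathcal H$, with $n=n_1$ and $s=\sum_{A\in\mathcal H}s_A$. Summing over the groups gives $V_{\mathcal G}(2n_1+q)\le\delta/8+2g\eta$. A second application of \eqref{square}, now to $\mathcal G$, gives
$$V_{\mathcal G}(4n_1+3q)\le\delta/8+2\eta\le\delta/8+p/32 .$$
Since $n_1\le67K$ and $q\le2K$, this proves (1).

\emph{Step 3: small values of $\delta$.} We use a dyadic arrangement of gaps, in the spirit of \cite{MPR}. Let $n(t)=\min\{n:V_{\mathcal G}(n)\le t/2\}$. By (1), $n(t)\le300K(t)$ for $p/8\le t\le1/2$. This proves (2) when $\delta\ge p/8$. By \eqref{submult},
$$n(t)\le2n(\sqrt t)+Q(t/4),\qquad0<t<1 .$$
Suppose $\delta<p/8$. Let $i$ be the first integer with $t:=\delta^{2^{-i}}\ge p/8$. Then $t^2<p/8$, so $t<1/2$ and $1/p<t^{-2}$. Iterating the last display yields
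$$n(\delta)\le300\cdot2^iK(t)+R(p,\delta).$$
Finally $K(t)\le(q/p)\ln(1/(pt))\le3(q/p)\ln(1/t)$. Hence $2^iK(t)\le3(q/p)\ln(1/\delta)\le3K$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Choose a maximal family of points of $\M$ with mutual distances greater than $2\eps$. Let $\mathcal G_\eps$ be the family of closed balls of radius $\eps$ around them. These balls are disjoint. Each point of $\M$ is within $2\eps$ of a centre, and $\X_n\subset\M$ almost surely. Hence
\begin{equation}\label{net}
\PP(d_H(\X_n,\M)>3\eps)\le V_{\mathcal G_\eps}(n).
\end{equation}
The $j$-th lightest ball has mass at least $p_j(\eps)$. So Proposition \ref{key}(2) applies, with $K(\delta)\le N_{1/64}(\eps,\delta)$. As $V_{\mathcal G_\eps}$ is nonincreasing, the bound on $n_0$ follows.

If $\delta\ge(p_1(\eps)/8)^s$, every index $i$ in the sum defining $R$ satisfies $2^i<s$. This gives both assertions about $R$.
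\end{proof}

\begin{proof}[Proof of Theorem \ref{homotopy}(1)]
Take $\eps=\tau/8$. All balls of $\mathcal G_\eps$ have mass at least $p$, so we may take $p_j=p$ for all $j$ in Proposition \ref{key}. The substitution $u=jp/64$ shows that
\begin{equation}\label{KT}
K(\delta)\le\frac1p\sup_{u\ge p/64}Q(u)\ln\frac{64u}{p\delta}=\frac1{64}\,T(p/64,\delta).
\end{equation}
By Proposition \ref{key}(2) and \eqref{net}, $d_H(\X_n,\M)\le3\tau/8$ with probability at least $1-\delta$. Theorem \ref{attali} concludes the proof.
\end{proof}

Theorem \ref{mean}(1) follows by integrating a tail bound of the same kind; see Section \ref{proofmean}.

\section{Thresholds for the usual mixing rates}\label{examples}

We now evaluate the bounds of Theorem \ref{main}. The notation $f\asymp g$ means that $f/g$ stays between two positive constants. The three propositions below are proved in Section \ref{proofexamples}.

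\subsection{Stationary $m$-dependent sequences}
These are the sequences with $\alpha(k)=0$ for $k>m$.

\begin{proposition}\label{mdep}
For a stationary $m$-dependent sequence and $0<\delta\le1/2$, the cloud $\X_n$ is $(3\eps,\delta)$-dense in $\M$ as soon as
$$n\ge901\,(m+1)\max_j\frac{\ln(j/\delta)}{p_j(\eps)} .$$
\end{proposition}

The threshold given in \cite{KL} for this class involves the inverse of a small ball probability for $(X_1,\dots,X_{m+1})$. It is at least of order $\eps^{-d(m+1)}$ when this vector has a bounded density. For an $(a,d)$-standard law, ours is $O((m+1)\eps^{-d}\ln(1/\eps))$ at fixed $\delta$.

The proposition also applies to the $m$-approximable sequences of \cite{KL}. Indeed, suppose $\|X_i-X_i'\|\le\eps$ almost surely, where $(X'_i)$ is stationary and $m$-dependent with support $\M'$. Then $d_H(\X_n,\M)\le d_H(\X'_n,\M')+2\eps$.

\subsection{Polynomially mixing sequences}
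Here only the lightest ball matters, however many balls there are.

\begin{proposition}\label{poly}
Let $\theta_k=(k+1)^{-\gamma}$ with $\gamma>0$. There are constants $c,C>0$, depending only on $\gamma$, with the following property. For every $\mu$, whenever $p_1(\eps)<1/8$ and $\delta<1/8$,
$$
\frac1C\,n_0(3\eps,\delta)\ \le\ p_1(\eps)^{-1-1/\gamma}\ln\frac1\delta+\delta^{-1/\gamma}\ \le\ \frac1c\,n_0(\eps,\delta).
$$
\end{proposition}

For comparison, keeping one observation in $q$ bounds the probability of missing a ball of mass $p$ by $(1-p)^{\lfloor n/q\rfloor}+\alpha(q)/p$. A union bound over $1/p$ balls then requires $\alpha(q)\le p^2$, and leads to the larger exponent $1+2/\gamma$.

\subsection{Exponentially mixing sequences}

\begin{proposition}\label{expo}
Let $\theta_k=\exp(-\lambda k^\gamma)$ with $\lambda,\gamma>0$. Suppose that $\mu(B(x,r))\asymp r^b$ for some $b>0$, uniformly in $x\in\M$ and $0<r\le1$. If $\gamma\ne1$, then uniformly in small $\eps$ and $\delta$,
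$$
n_0(\eps,\delta)\asymp\eps^{-b}\Big(\ln\frac1\eps\Big)^{1/\gamma}\ln\frac1{\eps\delta}+\Big(\ln\frac1\delta\Big)^{1/\gamma}.
$$
If $\gamma=1$, the same holds in the range $\ln\ln(1/\delta)\le\eps^{-b}$.
\end{proposition}

For less regular laws, $p_1(\eps)$ no longer determines the threshold.

\begin{example}
Let $\theta_k=e^{-k}$, and fix $\delta\le1/4$ and $\kappa>0$. On $[0,1]^2$, consider the two laws with densities proportional to $\|x\|^\kappa$ and to $x_1^\kappa$. Both have $p_1(\eps)\asymp\eps^{2+\kappa}$.

For the first law, $\mu(B(x,\eps))\asymp\eps^2(\|x\|+\eps)^\kappa$. Comparing areas shows that among $j$ disjoint discs of radius $\eps$, one has a centre $x$ with $\|x\|+\eps\ge\eps\sqrt j$. Thus $p_j(\eps)\ge c\,\eps^{2+\kappa}j^{\kappa/2}$, and Theorem \ref{main} gives $n_0\asymp\eps^{-2-\kappa}\ln(1/\eps)$.

For the second law, centres on the side $x_1=0$ show that $p_j(\eps)\asymp\eps^{2+\kappa}$ for all $j\le1/(3\eps)$. Hence $n_0\asymp\eps^{-2-\kappa}\ln^2(1/\eps)$.
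\end{example}

\subsection{Comparison with the i.i.d.\ rate}\label{iid}
For independent variables one may take $\theta_k=0$ for $k\ge1$. Then $\Lambda_n=\ln(1+n)/n$, and Theorem \ref{mean} returns the known rate \cite{CGLM,CR}. Other rates give the following orders, which are checked in Section \ref{proofexamples}.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
\theta_k&\exp(-\lambda k^\gamma)&(k+1)^{-\gamma}&(\ln(k+e))^{-\gamma}\\ \hline
\Lambda_n&(\ln n)^{1+1/\gamma}/n&n^{-\gamma/(1+\gamma)}&(\ln n)^{-\gamma}
\end{array}
$$
If $\theta_{k-1}>0$, then $\liminf_n n\Lambda_n/\ln n\ge k$. So for $b\in\{1,\dots,d\}$, a mixing rate guarantees the i.i.d.\ rate over the class $\mathcal S(a,b,\theta)$ if and only if it is eventually zero. This explains why the results which reach the i.i.d.\ rate use further hypotheses, such as the local conditions of \cite{Lou} or the lower bound on the transition density in \cite[Section 5]{KL}. Under those hypotheses they can be better than our worst case bounds.

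\section{Least favourable stationary sequences}\label{lower}

\subsection{The construction}
As in the classical examples of slowly mixing chains \cite{Dav}, we let the sequence enter a small region rarely and stay there for a long time. We need a version with an exactly prescribed marginal law and an arbitrary rate.

Let $\nu$ be a probability measure on a Euclidean space. Let $C_1\supset C_2\supset\cdots$ be Borel sets with empty intersection such that
\begin{equation}\label{budget}
w_k:=\nu(C_k)\le\theta_{k-1}/4\qquad(k\ge1).
\end{equation}
Put $Z_k=C_k\setminus C_{k+1}$ and $\lambda_k=\ln\frac{1-w_{k+1}}{1-w_k}$. For each $k$ with $\nu(Z_k)>0$, let $\Pi_k$ be a Poisson process on $\R\times Z_k$ with intensity $(\lambda_k/k)\,ds\otimes\nu(\cdot\mid Z_k)$. A point $(s,x)\in\Pi_k$ is called a \emph{mark}, with birth time $s$, position $x$ and lifetime $k$. It is \emph{alive} at time $t$ if $s\le t<s+k$. Let $(U_t)_{t\in\Z}$ be i.i.d.\ with law $\nu(\cdot\mid C_1^c)$. All these objects are taken independent.

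If no mark is alive at time $t\in\Z$, set $X_t=U_t$. Otherwise, let $X_t$ be the position of the youngest among the living marks of greatest lifetime. For a Borel set $A\subset C_1$, define $(X^A_t)$ by the same rule after deleting all marks with position in $A$. Given $n$, let $E_A$ be the event that no mark with position in $A$ is alive at any of the times $1,\dots,n$.

\begin{lemma}\label{construction}
The sequences $(X_t)$ and $(X^A_t)$ are stationary and satisfy $\beta\le\theta$. Moreover:
\begin{enumerate}
\item $X_t$ has law $\nu$. The law of $X_t^A$ vanishes on $A$ and is at least $\nu$ outside $A$.
\item On $E_A$, none of $X_1,\dots,X_n$ lies in $A$. The law of $(X_1,\dots,X_n)$ given $E_A$ is that of $(X_1^A,\dots,X_n^A)$.
\item The events $E_A$ attached to disjoint sets are independent. If $A\subset C_k$, then $\PP(E_A)\ge\exp\big(-\frac43\nu(A)(1+n/k)\big)$.
\item $\PP(X_1,\dots,X_n\in C_1)\ge w_{2n}/2$.
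\end{enumerate}
\end{lemma}

The proof is given in Section \ref{proofconstruction}.

\subsection{Application to an arbitrary marginal law}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Suppose that $\X_n$ is $(\eps,\delta)$-dense for every stationary sequence with marginal law $\mu$ and $\beta\le\theta$.

Fix $j$, and write $p=p_j(\eps)$ and $k=Q(8jp)$. We show that $n\ge\frac k{4p}\ln(j/\delta)$. We may assume $k\ge1$, so that $8jp<\theta_{k-1}\le1$. Choose disjoint closed balls $A_1,\dots,A_j$ of radius $\eps$, centred on $\M$, each of mass at most $3p/2$. Use the construction with $\nu=\mu$, with $C_1=\dots=C_k=\bigcup_iA_i$, and with $C_l=\emptyset$ for $l>k$. Condition \eqref{budget} holds.

Each $E_{A_i}$ implies $d_H(\X_n,\M)>\eps$. These events are independent, so $1-\delta\le\exp(-\sum_i\PP(E_{A_i}))$. By Lemma \ref{construction}(3),
$$j\,e^{-2p(1+n/k)}\le-\ln(1-\delta)\le\tfrac43\delta .$$
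Since $p<1/8$, this gives $je^{-2pn/k}\le2\delta$. Since $j/\delta\ge4$, we get
$$n\ge\frac k{2p}\ln\frac j{2\delta}\ge\frac k{4p}\ln\frac j\delta .$$
Thus $n\ge N_8(\eps,\delta)/4$.

For the second bound, choose a ball $A=B(x,\eps)$ with $x\in\M$ and $\mu(A)\le3/4$. Let $\nu$ be the product of $\mu$ and the uniform law on $[0,1]$. Take $C_1=\dots=C_{2n}=A^c\times[0,y]$, with $y$ chosen so that this set has mass $\theta_{2n-1}/4$, and take $C_l=\emptyset$ for $l>2n$. The projection of the resulting sequence on $\R^d$ has marginal law $\mu$ and satisfies $\beta\le\theta$. By Lemma \ref{construction}(4), its first $n$ terms miss $A$ with probability at least $\theta_{2n-1}/8$. Hence $\theta_{2n-1}\le8\delta$, that is, $2n-1\ge Q(8\delta)$.
\end{proof}

\subsection{Application to minimax lower bounds}
We test a support against the same support with one small piece removed, as Balakrishnan et al.\ \cite{BRSW} do for independent data.

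Let $\nu$ be the uniform law on $I=[0,1]^b$, and let $C_k=\big(0,\frac14\theta_{k-1}^{1/b}\big)^b$. Then $w_k=4^{-b}\theta_{k-1}$, so \eqref{budget} holds. Let $(X_t)$ be the associated sequence, whose support is $I$. We call the following sequences \emph{$\tau$-alternatives}:
\begin{itemize}
\item the sequences $(X_t^A)$, where $A$ is a $\tau$-hole contained in $C_1$;
\item the sequences $(X_t\one_{\{X_t\notin A\}})$, where $A$ is a $\tau$-hole disjoint from $C_1$.
\end{itemize}
By Lemmas \ref{holes} and \ref{construction}, the sequence $(X_t)$ and all $\tau$-alternatives belong to $\mathcal S(a_0,b,\theta)$ and satisfy $\beta\le\theta$. The support of an alternative is $I\setminus A$.

\begin{proposition}\label{test}
Let $h=(32\tau)^b\le1$ and $\delta\le1/4$. Let $\mathcal D\subset(\R^d)^n$ be a Borel set such that $\PP((X_1,\dots,X_n)\notin\mathcal D)\le\delta$, and $\PP((X'_1,\dots,X'_n)\in\mathcal D)\le\delta$ for every $\tau$-alternative $(X'_t)$. Then $\theta_{2n-1}\le4^{b+1}\delta$, and
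\begin{equation}\label{testineq}
\frac{\theta_{k-1}}h\,e^{-hn/k}\le4\delta\qquad\text{for all $k\ge1$ with }\theta_{k-1}\ge h .
\end{equation}
\end{proposition}

\begin{proof}
Since $\tau\le1/32$, there is a $\tau$-hole in $[1/2,1]^b$, and it is disjoint from $C_1$. On the event $\{X_1,\dots,X_n\in C_1\}$, the corresponding alternative agrees with $(X_t)$ at times $1,\dots,n$. So this event has probability at most $2\delta$. Lemma \ref{construction}(4) gives the first claim.

If $\theta_{k-1}\ge h$, the side of $C_k$ is at least $8\tau$. A grid of mesh $4\tau$ then provides disjoint $\tau$-holes $A_1,\dots,A_m\subset C_k$ with $m\ge\theta_{k-1}/h$. Each has volume at most $(2\tau)^b\le h/16$. Put $S=\sum_i\one_{E_{A_i}}$ and $s=\E S$. By Lemma \ref{construction}(3),
$$s\ge\frac{\theta_{k-1}}h\,e^{-1/12}\,e^{-hn/k}\qquad\text{and}\qquad\E S^2\le s^2+s .$$
Let $D$ be the event $\{(X_1,\dots,X_n)\in\mathcal D\}$. By Lemma \ref{construction}(2), $\PP(D\mid E_{A_i})\le\delta$ for all $i$, so $\E[S\one_D]\le\delta s$. The Cauchy--Schwarz inequality gives
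$$(1-\delta)^2s^2\le\big(\E[S\one_{D^c}]\big)^2\le\delta(s^2+s).$$
As $(1-\delta)^2-\delta\ge5/16$, we obtain $s\le16\delta/5$. Since $\frac{16}5e^{1/12}<4$, inequality \eqref{testineq} follows.
\end{proof}

A dilation of ratio $(a_0/a)^{1/b}$ carries all these sequences into $\mathcal S(a,b,\theta)$. From now on, $I$ is the dilated cube and $\tau$ is the radius of the dilated holes. Proposition \ref{test} then holds with $h=a(512\sqrt b\,\tau)^b$.

\begin{proof}[Proof of Theorem \ref{homotopy}(2)]
The sequence $(X_t)$ and the $\tau$-alternatives belong to $\mathcal S_\tau$. Let $\mathcal D$ be the set of samples on which the procedure returns the homotopy type, or the homology, of a point. By Lemma \ref{holes}, Proposition \ref{test} applies. Its first conclusion gives $2n-1\ge Q(4^{b+1}\delta)$. For $h\le u<1$ and $k=Q(u)$ we have $\theta_{k-1}>u$, so \eqref{testineq} gives $n\ge\frac{Q(u)}h\ln\frac u{4h\delta}$. Hence $n\ge T(h,4\delta)$.
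\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}(2)]
Let $k$ attain the maximum defining $\Lambda_n$, and put $x=n\theta_{k-1}/k>0$. Choose $\tau$ so that $h=\Lambda_n/2$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives $\theta_{k-1}/h\ge2\sqrt{1+x}$. In particular $h\le\theta_{k-1}\le1$. Also $e^{-hn/k}=(1+x)^{-1/2}$. So the left side of \eqref{testineq} is at least $2$, and no set $\mathcal D$ satisfies the hypotheses of Proposition \ref{test} with $\delta=1/4$.

Apply this to $\mathcal D=\{d_H(\widehat\M,I)<\tau/2\}$. On this set, $d_H(\widehat\M,I\setminus A)>\tau/2$ for each $\tau$-hole $A$. Hence $\PP(d_H(\widehat\M,\M)\ge\tau/2)>1/4$, either for $(X_t)$ or for some alternative. For that sequence,
$$\E\big[d_H(\widehat\M,\M)\big]\ge\frac\tau8=\frac1{2^{12}\sqrt b}\Big(\frac{\Lambda_n}{2a}\Big)^{1/b}\ge\frac1{2^{13}\sqrt b}\Big(\frac{\Lambda_n}a\Big)^{1/b}.$$
This is the required bound.
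\end{proof}

\section{Deferred proofs}\label{proofs}

\subsection{Proof of Theorem \ref{mean}(1)}\label{proofmean}
Write $\Lambda=\Lambda_n\in(0,1]$. We first show that
\begin{equation}\label{QL}
Q(u)\ln(u/\Lambda)\le n\Lambda\qquad\text{for }u\ge e\Lambda .
\end{equation}
We may assume $u<1$. For $1\le k\le n$, the definition of $\Lambda$ gives
$$\theta_{k-1}\le\frac kn\big(e^{n\Lambda/k}-1\big)\le\Lambda e^{n\Lambda/k}.$$
Taking $k=n$ shows that $\theta_{n-1}\le e\Lambda\le u$, so $1\le Q(u)\le n$. Taking $k=Q(u)$ then gives $u<\Lambda e^{n\Lambda/k}$, which proves \eqref{QL}.

Let $Y=a\,(d_H(\X_n,\M)/3)^b$. The standard assumption forces $\operatorname{diam}\M\le a^{-1/b}$, so $Y\le1$. We claim that for $0<p\le1$,
\begin{equation}\label{tail}
\PP(Y>p)\le2^{-\lfloor p/(301\Lambda)\rfloor}+2e\Lambda .
\end{equation}
This is trivial if $p<301\Lambda$. So let $p\ge301\Lambda$, which implies $p/64\ge e\Lambda$, and put $\eps=(p/a)^{1/b}$. The balls of $\mathcal G_\eps$ have mass at least $p$, and $\PP(Y>p)\le V_{\mathcal G_\eps}(n)$ by \eqref{net}.

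Apply Proposition \ref{key}(1) with $\delta=1/2$ and all $p_j$ equal to $p$. By \eqref{KT} and \eqref{QL}, $K(1/2)\le n\Lambda/p$. Hence $V_{\mathcal G_\eps}(L)\le1/2$ for some $L\le300\,n\Lambda/p$. By \eqref{QL} again, $q=Q(e\Lambda)$ satisfies $1\le q\le n\Lambda\le n\Lambda/p$, and $\alpha(q)\le e\Lambda$. Lemma \ref{block} now gives \eqref{tail}.

Integrating \eqref{tail} over $0<p\le1$ yields $\E Y\le602\Lambda+2e\Lambda\le610\Lambda$. \qed

\subsection{Proofs for Section \ref{examples}}\label{proofexamples}
Put $\ell=\ln(1/\delta)$. Each index $i$ in the sum defining $R$ satisfies $2^{-i}\ell>\ln8>2$. Hence, over these indices,
\begin{equation}\label{indices}
2^i<\ell/2\qquad\text{and}\qquad\sum_i2^i\le\ell .
\end{equation}

\begin{proof}[Proof of Proposition \ref{mdep}]
Take $\theta_k=1$ for $k\le m$ and $\theta_k=0$ for $k>m$. Then $Q\le m+1$, and $R\le(m+1)\ell\le(m+1)\ell/p_1(\eps)$ by \eqref{indices}. Apply Theorem \ref{main}(1).
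\end{proof}

\begin{proof}[Proof of Proposition \ref{poly}]
Here $Q(u)=\lceil u^{-1/\gamma}\rceil-1$. So $Q(u)\le u^{-1/\gamma}$ for all $u$, and $Q(u)\ge\frac12u^{-1/\gamma}$ for $u<1$. The lower bound on $n_0$ follows from Theorem \ref{main}(2), keeping the term $j=1$. For the upper bound, write $p=p_1(\eps)$. Then
$$N_{1/64}(\eps,\delta)\le64^{1/\gamma}p^{-1-1/\gamma}\max_{j\ge1}j^{-1/\gamma}(\ln j+\ell)\le Cp^{-1-1/\gamma}\ell .$$
Separating the term $i=0$ and using \eqref{indices} gives $R\le(4/\delta)^{1/\gamma}+\ell\,(4/\sqrt\delta)^{1/\gamma}\le C\delta^{-1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expo}]
Here $Q(u)\asymp(\ln(1/u))^{1/\gamma}$ for $u\le1/2$. We have $p_j(\eps)\asymp\eps^b$ for all $j$, and the largest admissible $j$ is of order $\eps^{-b}$. For fixed $c$, each term of $N_c(\eps,\delta)$ is therefore at most a constant times $\eps^{-b}(\ln(1/\eps))^{1/\gamma}\ln(1/(\eps\delta))$. The term $j=\lfloor\eps^{-b/2}\rfloor$ has this order. Next, $Q(8\delta)\asymp\ell^{1/\gamma}$, and by \eqref{indices},
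$$R\le C\sum_{i\ge0:\ 2^i<\ell/2}2^i(2^{-i}\ell)^{1/\gamma}.$$
This is $O(\ell^{1/\gamma})$ if $\gamma<1$, $O(\ell)$ if $\gamma>1$, and $O(\ell\ln\ell)$ if $\gamma=1$. In the stated ranges it is absorbed by the announced expression. That expression keeps its order when $\eps$ is replaced by $\eps/3$, so Theorem \ref{main} gives the result.
\end{proof}

It remains to check the table of Section \ref{iid}. The $k$-th term in $\Lambda_n$ is at most $\min\{\theta_{k-1},\frac kn\ln(1+n)\}$. For the exponential rate, split at $k-1=(\lambda^{-1}\ln n)^{1/\gamma}$ to get the upper bound, and take $k=\lceil((2\lambda)^{-1}\ln n)^{1/\gamma}\rceil$ for the lower bound. For the logarithmic rate, split at $k=\sqrt n$ for the upper bound, and take $k=n$ for the lower bound. For the polynomial rate, the term $k=y\,n^{1/(1+\gamma)}$ equals $n^{-\gamma/(1+\gamma)}\,y\ln(1+y^{-1-\gamma})$. This function of $y$ is bounded on $(0,\infty)$, and bounded away from zero on $[1,2]$.

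\subsection{Proof of Lemma \ref{construction}}\label{proofconstruction}
Since $w_k\le1/4$ and $w_k\to0$,
\begin{equation}\label{lambda}
\lambda_k\le\tfrac43\nu(Z_k),\qquad\sum_{l\ge k}\lambda_l=-\ln(1-w_k)\le\tfrac43w_k .
\end{equation}
The number of marks of lifetime $k$ alive at a given time is Poisson with mean $\lambda_k$. So finitely many marks are alive, and their birth times are almost surely distinct. Both sequences are thus well defined. They are stationary because the construction commutes with time shifts.

Fix $i\ge1$. Let $Y=(X_t)_{t\le0}$ and $W=(X_t)_{t\ge i}$. Define $W'$ like $W$, but ignoring the marks with birth time $s\le0$. Then $W'$ is independent of $Y$. Also $W'=W$ unless some mark, of lifetime $k>i$, is born in $(i-k,0]$. By \eqref{lambda} and \eqref{budget},
$$\PP(W\ne W')\le\sum_{k>i}\lambda_k\le\tfrac43w_{i+1}\le\theta_i/3 .$$
The law of $(Y,W')$ is within $\PP(W\ne W')$, in total variation, both of the law of $(Y,W)$ and of the product of the laws of $Y$ and $W$. Hence $\beta(i)\le2\theta_i/3$. The same argument applies to $(X^A_t)$, which uses fewer marks.

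(1) By \eqref{lambda}, the probability that no mark of lifetime at least $k$ is alive at time $t$ is $1-w_k$. So no mark is alive with probability $1-w_1$, and the greatest lifetime of a living mark is $k$ with probability $w_k-w_{k+1}=\nu(Z_k)$. Given all birth times and lifetimes, a mark of lifetime $k$ has position of law $\nu(\cdot\mid Z_k)$. Thus $X_t$ has law $\nu$. The claim on $X^A_t$ holds because $X^A_t\notin A$, and $X_t^A=X_t$ whenever $X_t\notin A$.

(2) On $E_A$, the two sequences agree at times $1,\dots,n$. The event $E_A$ depends only on the marks with position in $A$, so it is independent of $(X^A_t)$.

(3) The restrictions of a Poisson process to disjoint sets are independent, which gives the first claim. A mark of lifetime $l$ is alive at one of the times $1,\dots,n$ exactly when it is born in $(1-l,n]$. If $A\subset C_k$, it follows that
$$-\ln\PP(E_A)=\sum_{l\ge k}\lambda_l\,\frac{n-1+l}l\,\nu(A\mid Z_l)\le\frac43\Big(1+\frac nk\Big)\nu(A),$$
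where terms with $\nu(Z_l)=0$ are omitted.

(4) The event occurs as soon as one mark is alive at all the times $1,\dots,n$. For a mark of lifetime $l\ge2n$, this means that it is born in $(n-l,1]$, an interval of length at least $l/2$. The probability is therefore at least
$$1-\exp\Big(-\frac12\sum_{l\ge2n}\lambda_l\Big)=1-\sqrt{1-w_{2n}}\ge\frac{w_{2n}}2 .$$
This completes the proof. \qed

\end{document}
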